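# HOW MUCH INVARIANCE MAKES AGGARWAL'S ESTIMATOR OF A DISTRIBUTION FUNCTION OPTIMAL?

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Aggarwal's step-function is the best estimator of a continuous distribution function among those invariant under all increasing transformations of the line. We determine how far this group can be reduced. For a continuous group, for example any path-connected one, the degree of transitivity $k$ is shown to be $0$, $1$, $2$ or $\infty$. With $n$ observations and the loss $\int|F-\hat F|^r\,dF$, $r\ge1$, the step-function is uniformly best among the invariant nondecreasing estimators if and only if $n<k$. For $r=2$ it is admissible among them if and only if $n\le k$. Thus for $r=2$ it can be improved without giving up location and scale invariance exactly when $n\ge3$. Among arbitrary groups, one with two generators already excludes every improvement, but no countable group makes the step-function uniformly best.

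**2. Introduction.** Let $X_1,\dots,X_n$, $n\ge1$, be independent observations with an unknown continuous cumulative distribution function (c.d.f.) $F$. By an *estimator* we mean a Borel function $\hat F(t;x_1,\dots,x_n)$ with values in $[0,1]$ which is nondecreasing in $t$. Aggarwal [1] studied the losses

$$L_r=\int|F-\hat F|^r\,dF,\qquad L_r^*=\int\frac{|F-\hat F|^r}{F(1-F)}\,dF. \tag{1}$$

We allow any real $r\ge1$. Write either integrand as $\ell(F,\hat F)$, and let $X_0$ be one further observation. The risk is

$$R(F,\hat F)=E\,\ell\big(F(X_0),\hat F(X_0;X_1,\dots,X_n)\big). \tag{2}$$

A step-function equal to $c_j$ when exactly $j$ observations are at most $t$ therefore has the constant risk

$$\frac1{n+1}\sum_{j=0}^n\rho_j(c_j),\qquad \rho_j(c)=E\,\ell(B_j,c), \tag{3}$$

where $B_j$ has the beta distribution with parameters $j+1$ and $n-j+1$. Each $\rho_j$ has a unique minimizer, and these increase with $j$. From now on $c_j$ denotes the minimizer and $\hat F_0$ the resulting estimator. For $L_2$ one has $c_j=(j+1)/(n+2)$, with risk $1/[6(n+2)]$. For $L_2^*$ one has the sample c.d.f., with risk $1/n$.

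The estimator $\hat F_0$ is best among those invariant under the group $\mathcal H$ of all increasing homeomorphisms of the line [1]. Yu and Chow [15] and Yu [14] proved, for wide classes of losses, that it is minimax among all estimators. Read [11] showed that interpolation can lower the risk for a given $F$ and large $n$. Brown [4] proved that $\hat F_0$ is inadmissible for $L_2$ and every $n$, and Yu [13] proved the same for $L_2^*$ and $n\ge3$.

Brown's estimator singles out an origin, so its conclusions change when the data are shifted. Full invariance thus gives optimality, while the known improvement gives up even the simplest symmetry. I know of no earlier determination of what happens between these extremes, which is the subject of this paper.

Let $\Gamma$ be a subgroup of $\mathcal H$. An estimator is *invariant under* $\Gamma$ if $\hat F(\gamma t;\gamma x_1,\dots,\gamma x_n)=\hat F(t;x_1,\dots,x_n)$ for all $\gamma\in\Gamma$. We call $\hat F_0$ *best under* $\Gamma$ if no such estimator has smaller risk at any continuous $F$. We call it *admissible under* $\Gamma$ if no such estimator has risk at most as large at every continuous $F$ and smaller at some.

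The group is *$k$-transitive* if it can carry any increasing $k$-tuple to any other. Its *degree* is the supremum of such $k$, and is $0$ if the group is not transitive. With locally uniform convergence, $\mathcal H$ is a metrizable topological group. A *continuum* is a compact connected set. We call $\Gamma$ *continuous* if each of its elements lies, together with the identity, in a continuum contained in $\Gamma$. Every path-connected group is continuous, in particular every group generated by continuous one-parameter groups. No differentiability or closedness is assumed.

THEOREM 1. *The degree $k$ of a continuous group $\Gamma$ is $0$, $1$, $2$ or $\infty$. Moreover:*

(a) *For the loss $L_r$, $r\ge1$, the estimator $\hat F_0$ is best under $\Gamma$ if and only if $n<k$.*

(b) *For the loss $L_2$, it is admissible under $\Gamma$ if and only if $n\le k$.*

A change of variable by an element of $\mathcal H$ preserves the estimation problem and replaces $\Gamma$ by a conjugate group. Table I lists the possibilities up to such a change.

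TABLE I

*Status of $\hat F_0$ under a continuous group, for the loss $L_2$*

| $k$ | Group | Best | Admissible, not best | Inadmissible |
|---|---|---|---|---|
| $0$ | has a fixed point (e.g. changes of scale) | never | never | $n\ge1$ |
| $1$ | transitive, commutes with $x\mapsto x+1$ (e.g. translations) | never | $n=1$ | $n\ge2$ |
| $2$ | all maps $ax+b$, $a>0$ | $n=1$ | $n=2$ | $n\ge3$ |
| $\infty$ | any other | all $n$ | never | never |

A dichotomy survives as soon as the group contains a single continuous family.

THEOREM 2. *Let $\Gamma$ contain a continuum with more than one element. Then exactly one of the following holds.*

(i) *$\Gamma$ has infinite degree, and $\hat F_0$ is best under $\Gamma$ for every $n$ and every loss in* (1).

(ii) *$\hat F_0$ is inadmissible under $\Gamma$ for $L_2$ and all $n\ge3$, and for $L_2^*$ and all $n\ge5$.*

*If $\Gamma$ is generated by the translations and one further $\gamma\in\mathcal H$, then* (ii) *holds if and only if $\gamma$ is affine or $\gamma(x)-x$ is periodic.*

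For example, all the optimality results of [1] remain true when the competitors need only respect translations and the map $x\mapsto x^3$. Countable groups behave differently.

THEOREM 3. (a) *There is a group with two generators under which $\hat F_0$ is admissible for every $n$ and every loss in* (1).

(b) *For $L_2$ and $n\ge2$, it is inadmissible under every group with one generator.*

(c) *For $L_r$, $r\ge1$, and any $n$, it is not best under any countable group.*

The estimators that dominate $\hat F_0$ are constructed only for $r=2$. Their guaranteed gains are small, of order $n^{-2}$, and the constants have not been optimized. The number $3$ in Theorem 2 is sharp by Theorem 1. No such claim is made for the number $5$.

**3. The degree of a continuous group.** The classification in this section goes back to Lie for finite-dimensional groups of smooth maps. Giblin and Markovic [6] proved its counterpart for transitive groups of homeomorphisms of the circle that contain a nonconstant path. We give a direct proof for the line.

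Let $\mathcal T$ be the group of translations and $\mathcal A$ the group of maps $ax+b$, $a>0$. If $\gamma\in\mathcal H$ normalizes $\mathcal T$, then $\gamma(x+s)-\gamma(x)$ does not depend on $x$, so $\gamma\in\mathcal A$. As $\mathcal T$ is the commutator subgroup of $\mathcal A$, both groups have normalizer $\mathcal A$. We shall use the following known result; see Ghys [5, Section 6].

THEOREM OF HÖLDER AND SOLODOV. *A transitive group of increasing homeomorphisms of an open interval, in which only the identity has more than one fixed point, is conjugate to a subgroup of $\mathcal A$ acting on the line.*

This is usually stated with a monotone semiconjugacy. For a transitive group the semiconjugacy can have neither jumps nor flat pieces, so it is a conjugacy.

For a group $H$, let $\operatorname{Fix}H$ be its closed set of common fixed points. Let $H_S$ be the subgroup fixing every point of $S$. If $H$ is continuous, its orbits are connected, and by homogeneity each is a point or an open interval. Hence

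$$\text{each component of }\mathbb R\setminus\operatorname{Fix}H\text{ is a single orbit of }H. \tag{4}$$

The main point is that continuity passes to the subgroups $H_S$. For this we need a form of the mountain-climbing theorem (compare Whittaker [12]).

LEMMA 3.1. *Let $f$ be a continuous real function on a metric continuum $K$, attaining its minimum at $u$ and at $v$ and its maximum at $z$. Then $(u,v)$ and $(z,z)$ lie in the same component of $P=\{(x,y)\in K\times K:f(x)=f(y)\}$.*

PROOF. Otherwise $P$ splits into two compact sets, one containing each point, at a distance $3d>0$ in the maximum metric. By compactness there is $\delta>0$ such that every $(x,y)$ with $|f(x)-f(y)|\le\delta$ is within $d$ of $P$. Choose chains $u=x_0,\dots,x_p=z$ and $v=y_0,\dots,y_q=z$, with $p,q\ge1$, whose steps are shorter than $d$ and change $f$ by at most $\delta/2$.

Put $D(i,j)=f(x_i)-f(y_j)$ on the rectangular grid, and cut each cell into two triangles. We have $D\ge0$ on the sides $j=0$ and $i=p$, and $D\le0$ on the other two sides. Colour the vertices of the first two sides black and the remaining boundary vertices white. Colour an interior vertex black if $D\ge0$ there, and white otherwise.

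Exactly two boundary edges have ends of different colours, one at $(0,0)$ and one at $(p,q)$. Every triangle has either no such edge or two. Hence a chain of triangles, crossing only such edges, joins these two boundary edges. The black ends of the crossed edges lead from $(0,0)$ to $(p,q)$. Each has a white neighbour and so satisfies $0\le D\le\delta$. The corresponding points $(x_i,y_j)$ pass from $(u,v)$ to $(z,z)$ in steps shorter than $d$ while staying within $d$ of $P$. This is impossible. ∎

LEMMA 3.2. *If $H$ is continuous and $S$ is finite, then $H_S$ is continuous.*

PROOF. By induction it suffices to take $S=\{a\}$. Let $h\in H_a$, and let $K_0\subset H$ be a continuum containing $h$ and the identity. Then $K=K_0\cup K_0h$ is a continuum. The function $f(g)=g(a)$ satisfies $f(gh)=f(g)$. So if $u$ minimizes $f$ on $K_0$, both $u$ and $uh$ minimize it on $K$. By Lemma 3.1, a continuum in $P$ joins $(u,uh)$ to a point $(z,z)$. Its image under $(x,y)\mapsto x^{-1}y$ is a continuum in $H_a$ containing $h$ and the identity. ∎

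LEMMA 3.3. *Let $H$ be continuous and $z\notin\operatorname{Fix}H$. If $H_a$ fixes $z$, then $H_z$ fixes $a$.*

PROOF. Otherwise the orbit $J$ of $a$ under $H_z$ is an open interval, by Lemma 3.2 and (4). Suppose that $gJ$ meets $g'J$, where $g,g'\in H$. Then $gh(a)=g'h'(a)$ for some $h,h'\in H_z$. The element $(gh)^{-1}g'h'$ fixes $a$ and hence $z$, which gives $g(z)=g'(z)$. Since the orbit of $z$ is uncountable, we obtain uncountably many disjoint open intervals, a contradiction. ∎

LEMMA 3.4. *Let $G$ be a continuous group of finite degree $k$. Then $k\le2$, and the following hold.*

(0) *If $k=0$, then $G$ has a fixed point.*

(1) *If $k=1$, then either $G$ is conjugate to $\mathcal T$, or the whole normalizer of $G$ in $\mathcal H$ commutes with some $\tau\in\mathcal H$ satisfying $\tau(x)>x$ for all $x$.*

(2) *If $k=2$, then $G$ is conjugate to $\mathcal A$.*

PROOF. Suppose that $\operatorname{Fix}G_S=S$ for every set $S$ of $k$ points. We could then place the first $k$ points of a $(k+1)$-tuple at will, and afterwards move the last one by Lemma 3.2 and (4). The degree would exceed $k$. So

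$$\operatorname{Fix}G_S\ne S \tag{5}$$

for some set of $k$ points, and by $k$-transitivity for every such set. This settles $k=0$.

*The case $k=1$.* Let $Z$ be the centralizer of $G$ in $\mathcal H$. As $G$ is transitive, an element of $Z$ with a fixed point is the identity. Thus $Z$ is totally ordered by pointwise comparison. We claim that the $Z$-orbit of $0$ is $\operatorname{Fix}G_0$. It is clearly contained in that set.

Conversely, let $0\ne z\in\operatorname{Fix}G_0$. Lemma 3.3 gives $G_z=G_0$. Hence $\sigma(g(0))=g(z)$, $g\in G$, defines a bijection $\sigma$ of the line which commutes with $G$ and has no fixed point. For a continuum $K\subset G$, the graph of $\sigma$ over the interval $\{g(0):g\in K\}$ is compact, so $\sigma$ is continuous there. Every bounded interval lies in one of this form. Therefore $\sigma$ is a homeomorphism, and it is increasing because it has no fixed point. This proves the claim.

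The orbit is thus closed, and by (5) it is unbounded in both directions. If it is the whole line, $Z$ is conjugate to $\mathcal T$ by the theorem of Hölder and Solodov. A transitive group commuting with $\mathcal T$ is $\mathcal T$ itself, so $G$ is conjugate to $\mathcal T$.

Otherwise the orbit has a complementary interval $(\sigma(0),\sigma'(0))$ with $\sigma,\sigma'\in Z$. Then $\tau=\sigma^{-1}\sigma'$ is the least element of $Z$ above the identity. Conjugation by an element of the normalizer of $G$ preserves $Z$ and its order, and so fixes $\tau$.

*The case $k\ge2$.* Take a set $S$ of $k$ points and $z\in\operatorname{Fix}G_S\setminus S$, and put $S'=S\cup\{z\}$. For $a\in S$ the continuous group $G_{S\setminus\{a\}}$ moves $z$, by $k$-transitivity. By Lemma 3.3, $G_{S'\setminus\{a\}}$ fixes $a$. So an element of $G$ fixing any $k$ points of $S'$ fixes the remaining one. Each of these $k$-point subsets can be carried to any given set $B$ of $k$ points. Consequently

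$$\operatorname{Fix}G_B\text{ meets each of the }k+1\text{ components of }\mathbb R\setminus B. \tag{6}$$

Suppose that $\mathbb R\setminus\operatorname{Fix}G_S$ has a component $J$. Since $k\ge2$, we can choose $B\subset\operatorname{Fix}G_S$ containing the finite ends of $J$. Then $G_S\subset G_B$, so $\operatorname{Fix}G_B$ misses $J$, contrary to (6). Hence $G_S$ is trivial. It follows that every element of $G$ other than the identity has at most $k-1$ fixed points.

Now let $H$ be the subgroup fixing $k-2$ given points. On each of the $k-1$ complementary intervals it acts faithfully and 2-transitively, and only the identity has two fixed points there. By the theorem of Hölder and Solodov, each of these actions is conjugate to that of the whole group $\mathcal A$. An element of $H$ outside its commutator subgroup therefore has a fixed point in every one of the intervals. This gives $(k-2)+(k-1)\le k-1$. So $k=2$, and $G=H$ is conjugate to $\mathcal A$. ∎

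A homeomorphism with $\tau(x)>x$ for all $x$ is conjugate to $x\mapsto x+1$. In proving Theorem 1 we may therefore suppose that $\Gamma$ fixes $0$ if $k=0$, commutes with $x\mapsto x+1$ if $k=1$, and equals $\mathcal A$ if $k=2$.

**4. The loss function $L_r$, where $r$ is any real number $\ge1$.** Let $\Gamma$ be any group of degree $k>n$. At distinct arguments, an invariant estimator depends only on the order of $t,x_1,\dots,x_n$. For each ranking of the sample it is thus a step-function with fixed heights. The ranking is independent of the order statistics, so the risk is an average of expressions (3). Hence $\hat F_0$ is best under $\Gamma$. This argument applies equally to $L_r^*$.

Now let $\Gamma$ be continuous with $k\le n$, and let the loss be $L_r$, so that $c_n<1$. Fix $p\in(c_n,1)$. For $0<\delta<1$, let $F$ spread mass $p$ uniformly on $[-\delta,0]$ and mass $1-p$ uniformly on $[2,2+\delta]$. According as $k=0$, $1$ or $2$, put

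$$b=\max(0,X_{\max}),\qquad b=X_{\max}+1,\qquad b=X_{\max}+(X_{\max}-X_{\min})/\delta.$$

Raise the estimate $\hat F_0(t)$ from $c_n$ to $p$ for $t>b$. The result is an invariant estimator.

If $X_0\ge2$, the integrand in (2) does not increase. If in addition the whole sample lies in $[-\delta,0]$, it decreases by at least $(p-c_n)^r$. This event has probability $p^n(1-p)$.

The integrand can increase, by at most $1$, only if $b<X_0\le0$. For $k=0$ or $1$ this is impossible. For $k=2$ it requires $X_{\max}-X_{\min}<\delta^2$, and since $n\ge2$ the probability of that tends to zero with $\delta$. So for small $\delta$ the new estimator has smaller risk at $F$. Theorem 1(a) is proved.

**5. The loss function $L_2$, where $n>k$.** Let $m\ge2$. A *pattern* is a Borel function $w$ of increasing $m$-tuples, with values in $\{-1,0,1\}$, having two properties.

(P1) There are alternating signs $s_1,\dots,s_m$ such that $s_jw(y)$ is nondecreasing in $y_j$.

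(P2) $w(z_1,\dots,z_m)\,w(z_2,\dots,z_{m+1})\le0$ whenever $z_1<\dots<z_{m+1}$.

Put $s_0=s_{m+1}=0$ and

$$a_j=2s_j-s_{j-1}-s_{j+1},\qquad A=\sum_{j=1}^m a_j^2.$$

Then $a_j$ is $3s_j$ or $4s_j$, and $A\ge18$. For distinct $t,x_1,\dots,x_{m-1}$, let $y$ be their increasing arrangement and define

$$\kappa(t;x_1,\dots,x_{m-1})=a_jw(y)\quad\text{if }t=y_j. \tag{7}$$

For $n\ge m-1$, let $\bar\kappa(t)$ be the average of (7) over all subsamples of size $m-1$, and set

$$\hat F_w(t)=\hat F_0(t)+\frac{\bar\kappa(t)}{A(n+2)}. \tag{8}$$

At sample points we take right-hand limits, and for samples with ties we omit the correction.

By (P1), $\hat F_w$ is nondecreasing between sample points. The correction is smaller in absolute value than half a step of $\hat F_0$. So $\hat F_w$ is nondecreasing everywhere and has values in $[0,1]$. It is invariant under every transformation that preserves $w$.

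Let $Y$ be an ordered sample of size $m$ from $F$, and put $\pi(F)=P(w(Y)\ne0)$.

LEMMA 5.1. *For the loss $L_2$, every $n\ge m-1$ and every continuous $F$,*

$$R(F,\hat F_w)\le\frac1{6(n+2)}-\frac{\pi(F)}{mA(n+2)^2}. \tag{9}$$

PROOF. Let $Y$ be the increasing arrangement of $X_0,\dots,X_{m-1}$, and let $J$ be the rank of $X_0$ among them. Then $J$ is uniform on $\{1,\dots,m\}$ and independent of $Y$. Write $\kappa=a_Jw(Y)$, so that

$$E\kappa^2=A\pi(F)/m. \tag{10}$$

Let $D_1,\dots,D_{m+1}$ be the probabilities under $F$ of the intervals into which $Y$ cuts the line. Summation by parts gives

$$\sum_{j=1}^m a_j\Big(F(Y_j)-\frac j{m+1}\Big)=\sum_{j=1}^m s_j(D_j-D_{j+1}). \tag{11}$$

Let $Z$ be an ordered sample of size $m+1$, and let $w_i$ be the value of $w$ at $Z$ with its $i$th member deleted. Since $D_i$ is the conditional probability that one more observation has rank $i$, exchangeability gives

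$$E[w(Y)D_i]=\frac{Ew_i}{m+1},\qquad \pi(F)=\frac1{m+1}\sum_{i=1}^{m+1}Ew_i^2.$$

The tuples defining $w_j$ and $w_{j+1}$ differ only in their $j$th coordinate, which is larger in the first. By (P1), $s_j(w_j-w_{j+1})=|w_j-w_{j+1}|$. By (P2), the integers $w_1,\dots,w_{m+1}$ can all be equal only if they all vanish. Thus $\sum_j|w_j-w_{j+1}|\ge\max_iw_i^2$, and (11) yields

$$E\big[\kappa\,\{(m+1)F(X_0)-J\}\big]=\frac1m\,E\sum_{j=1}^m|w_j-w_{j+1}|\ge\frac{\pi(F)}m. \tag{12}$$

Given $X_0,\dots,X_{m-1}$, the conditional mean of $(n+2)\{F(X_0)-\hat F_0(X_0)\}$ is $(m+1)F(X_0)-J$. By symmetry among the subsamples, (12) and (10) therefore give

$$E\big[\bar\kappa(X_0)\{F(X_0)-\hat F_0(X_0)\}\big]\ge\frac{\pi(F)}{m(n+2)},\qquad E\bar\kappa(X_0)^2\le\frac{A\pi(F)}m,$$

the second by Jensen's inequality. Expanding the square in the risk of (8) proves (9). ∎

*Special case of a fixed point.* Take $m=2$ and $s=(-1,1)$, and let $w$ be the indicator of $y_1\le0<y_2$. This is a pattern, preserved by every transformation that fixes $0$, and $\pi(F)>0$ when $0<F(0)<1$. Here (8) is Brown's estimator [4] with a smaller coefficient.

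*Special case of a relation of closeness.* Let $c(x,y)$, $x<y$, be a Borel indicator which can only increase when the interval $[x,y]$ shrinks. Take $m=3$, $s=(1,-1,1)$ and

$$w(y)=c(y_1,y_2)-c(y_2,y_3). \tag{13}$$

Property (P1) is immediate. If (P2) failed, $c(z_2,z_3)$ would equal both $0$ and $1$. When $c$ is the indicator of $y<x+1$, the pattern is preserved by every transformation commuting with $x\mapsto x+1$, and $\pi(F)>0$ for every $F$ of full support. This gives an improvement for all $n\ge2$.

*Special case of location and scale.* Take $m=4$ and $s=(1,-1,1,-1)$, and let $w$ indicate that the middle gap is the longest:

$$w(y)=1\quad\text{if}\quad y_3-y_2>\max(y_2-y_1,\;y_4-y_3), \tag{14}$$

and $w(y)=0$ otherwise. Again (P1) is immediate. If (P2) failed, each of $z_3-z_2$ and $z_4-z_3$ would exceed the other. The pattern is preserved by $\mathcal A$, and $a=(3,-4,4,-3)$. Hence for $n\ge3$

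$$R(F,\hat F_w)\le\frac1{6(n+2)}-\frac{\pi(F)}{200(n+2)^2}. \tag{15}$$

With positive probability, two observations fall close to each of two given points of the support. So $\pi(F)>0$, and this estimator is strictly better than $\hat F_0$ at *every* continuous $F$. The idea that relative gap lengths reveal which member of an ordered set was deleted appears, for other purposes, in [7] and [9].

These three cases prove that $\hat F_0$ is inadmissible under $\Gamma$ when $n>k$.

*The corresponding estimator for $L_2^*$.* Let $n\ge m+1$. Multiply (7) by the indicator of $x_m\le t<x_{m+1}$, and average over all ordered choices of $m+1$ distinct observations. Add $1/(An)$ times this average to the sample c.d.f., with the same conventions as in (8). The correction vanishes outside the range of the sample, so as before we obtain an estimator having all the symmetries of $w$.

Condition on $X_0,\dots,X_{m+1}$. On the event $X_m\le X_0<X_{m+1}$, the conditional mean of $n\{F(X_0)-\hat F_0(X_0)\}$ is $(m+1)F(X_0)-J$. Given $X_0,\dots,X_{m-1}$, that event has probability $F(X_0)\{1-F(X_0)\}$, which cancels the weight in $L_2^*$. So (12), (10) and Jensen's inequality apply as before, and the risk is at most

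$$\frac1n-\frac{\pi(F)}{mAn^2}. \tag{16}$$

**6. The loss function $L_2$, where $n=k$.** Suppose that $\hat F$ is invariant and that its risk nowhere exceeds that of $\hat F_0$. Averaging over permutations of the sample preserves invariance and does not increase the risk, so we may take $\hat F$ symmetric. For $y_1<\dots<y_{n+1}$ put

$$g_j(y)=\hat F\big(y_j;(y_i)_{i\ne j}\big)-\frac j{n+2},\qquad \Phi(y;u)=2\sum_{j=1}^{n+1}g_j(y)\Big(u_j-\frac j{n+2}\Big)-|g(y)|^2.$$

Let $Y$ be an ordered sample of size $n+1$. By (2), our assumption is

$$E_F\,\Phi\big(Y;F(Y_1),\dots,F(Y_{n+1})\big)\ge0\quad\text{for every continuous }F. \tag{17}$$

We must show that $g(Y)=0$ almost surely under every such $F$.

*The case $n=k=2$.* Invariance under $\mathcal A$ makes $g$ a function of $\lambda=(y_2-y_1)/(y_3-y_1)$. When $y_j$ alone varies, $\lambda$ runs monotonically through $(0,1)$. Since the estimator is nondecreasing in $t$, each $g_j$ is a monotone function of $\lambda$.

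Let $F$ be the distribution of $e^{bU}$, with $U$ uniform on $(0,1)$, and let $b\to\infty$. The values $F(Y_j)$ are uniform order statistics, with means $j/4$, and $\lambda\to0$ almost surely. In the limit (17) becomes $-|g(0+)|^2\ge0$. The distributions of $-e^{-bU}$ give $g(1-)=0$ in the same way. A monotone function with both end limits zero vanishes, so $g=0$.

*The case $n=k=1$.* Here we prove more. With one observation, no improvement can avoid a distinguished point.

LEMMA 6.1. *If $n=1$ and $\Gamma$ is any group without a common fixed point, then $\hat F_0$ is admissible under $\Gamma$ for $L_2$.*

PROOF. By conditioning on bounded intervals, it suffices to show that $g(Y)=0$ almost surely when $F$ has compact support. We first strengthen (17), for such $F$, to

$$E_F\,\Phi\big(Y;\alpha+(\beta-\alpha)F(Y_1),\,\alpha+(\beta-\alpha)F(Y_2)\big)\ge0,\qquad 0\le\alpha<\beta\le1. \tag{18}$$

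Every orbit of $\Gamma$ is unbounded above, since otherwise its supremum would be a fixed point. So $F$ has images $\mu_1,\mu_2,\dots$ under elements of $\Gamma$, each supported entirely to the right of the preceding one. For $i<j$ put

$$v_{ij}=\iint g\,d\mu_i\,d\mu_j,\qquad q_{ij}=\iint|g|^2\,d\mu_i\,d\mu_j.$$

Fix $\eta\in(0,1)$. By Ramsey's theorem we may pass to a subsequence on which all $v_{ij}$ are within $\eta$ of one vector, and all $q_{ij}$ are within $\eta$ of one number $q$. Apply (17) to the equal mixture of $\mu_1,\dots,\mu_M$. This gives

$$0\le\frac2{M^2}\sum_{i<j\le M}\Big[2v_{ij}\cdot\Big(\frac iM-\frac13,\ \frac jM-\frac23\Big)-q_{ij}\Big]+O\Big(\frac1M\Big)=-q+O\Big(\eta+\frac1M\Big),$$

with absolute constants. Hence $q_{ij}=O(\eta)$ for all $i<j$.

Next apply (17) to a mixture of $\mu_1,\dots,\mu_{2M+1}$. Give weight $\alpha/M$ to each of the first $M$, weight $\beta-\alpha$ to the middle one, and weight $(1-\beta)/M$ to each of the last $M$. Pairs from different components contribute $O(\sqrt\eta)$. Pairs from a single outer component contribute $O(1/M)$. By invariance, pairs from the middle component contribute $(\beta-\alpha)^2$ times the left side of (18). Letting $M\to\infty$ and $\eta\to0$ proves (18).

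Let $Q$ be the quantile function of $F$, and abbreviate $y=(Q(u),Q(v))$. Take real $a<b$ such that $(a,b)\cap(0,1)$ is a nonempty interval $(a',b')$. Apply (18) to the distribution of $Q(U)$, with $U$ uniform on $(a',b')$, and with $\alpha=(a'-a)/(b-a)$ and $\beta=(b'-a)/(b-a)$. We obtain

$$\iint_{a'<u<v<b'}\Phi\Big(y;\frac{u-a}{b-a},\frac{v-a}{b-a}\Big)\,du\,dv\ge0. \tag{19}$$

Multiply (19) by $(b-a)^{\varepsilon-3}$, where $0<\varepsilon<1$, and integrate over $a$ and $b$. This is Blyth's method [3], used with an approximation to the location and scale prior of Jeffreys discussed by Hill [8]. For $p>2$,

$$\iint_{a<u,\ b>v}(b-a)^{-p}\,da\,db=\frac{(v-u)^{2-p}}{(p-1)(p-2)}.$$

So the total weight attached to $(u,v)$ is a constant multiple of $(v-u)^{\varepsilon-1}$. This is integrable, and Fubini's theorem applies. The same formula shows that the weighted mean of $(v-u)/(b-a)$ is $(1-\varepsilon)/(3-\varepsilon)$. By symmetry, $(u-a)/(b-a)$ and $(b-v)/(b-a)$ both have weighted mean $\frac13+\theta$, where $\theta=\varepsilon/[3(3-\varepsilon)]$. Thus

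$$\iint_{0<u<v<1}(v-u)^{\varepsilon-1}\big[2\theta\{g_1(y)-g_2(y)\}-|g(y)|^2\big]\,du\,dv\ge0.$$

Since $2\theta(g_1-g_2)\le\frac12|g|^2+4\theta^2$ and $(v-u)^{\varepsilon-1}\ge1$, it follows that

$$\iint_{0<u<v<1}|g(y)|^2\,du\,dv\le8\theta^2/\varepsilon.$$

The right side tends to zero with $\varepsilon$. ∎

Together with Sections 3 to 5, this completes the proof of Theorem 1.

**7. Groups that contain a continuous family.** Let $\Gamma$ be as in Theorem 2, and let $G$ be the union of the continua in $\Gamma$ that contain the identity. Products, inverses and conjugates of continua are continua. So $G$ is a nontrivial continuous normal subgroup of $\Gamma$. If its degree is infinite, Section 4 gives (i). Otherwise Lemma 3.4 leaves three possibilities.

1. The closed set $C=\operatorname{Fix}G$ is neither empty nor the whole line. By normality $\Gamma$ preserves $C$. Use (13), with $c(x,y)$ the indicator that $[x,y]$ misses $C$. Then $w\ne0$ when two points lie in one component of the complement of $C$ and a point of $C$ separates them from the third. So $\pi(F)>0$ for $F$ of full support.

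2. $\Gamma$ commutes with some $\tau$ satisfying $\tau(x)>x$ for all $x$. Use (13), with $c$ the indicator of $y<\tau(x)$.

3. $\Gamma$ is conjugate to a subgroup of $\mathcal A$. Use (14) after the change of variable.

In each case $\Gamma$ preserves a pattern with $m\le4$, and (9) and (16) give (ii).

Finally let $\Gamma$ be generated by $\mathcal T$ and $\gamma$. If $\gamma$ is affine or $\gamma(x)-x$ is periodic, possibility 3 or 2 holds, and hence (ii). Conversely, suppose (ii) holds. Possibility 1 is excluded because $G\supset\mathcal T$. In possibility 2, $\tau$ commutes with $\mathcal T$ and is therefore a translation, so $\gamma(x)-x$ is periodic. In possibility 3, the identity and the elements of $\Gamma$ without fixed points form a normal subgroup. It acts freely and contains the transitive group $\mathcal T$, so it equals $\mathcal T$. Then $\gamma$ normalizes $\mathcal T$ and is affine. Theorem 2 is proved.

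**8. Countable groups.** Consider the two transformations

$$\gamma_1(x)=x+1,\qquad \gamma_2(x)=\begin{cases}x,&x\le0,\\ 2x,&0\le x\le1,\\ x+1,&x\ge1.\end{cases} \tag{20}$$

They generate Thompson's group in its action on the line; see Belk and Brown [2]. This group consists of all piecewise linear elements of $\mathcal H$ that have finitely many break points, all dyadic rationals, have slopes that are powers of $2$, and are integer translations near $-\infty$ and near $+\infty$.

We need one consequence. *If two increasing tuples differ by an integer in each coordinate, some element of the group carries one to the other.* To construct it, translate a small interval with dyadic ends around each coordinate, and continue the first and last translations to infinity. The intervening pieces can be filled in, because any interval with dyadic ends can be mapped onto any other with dyadic break points and slopes that are powers of $2$.

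Let $\hat F$ be invariant under (20), with risk nowhere above the risk $R_0$ of $\hat F_0$, for one of the losses (1). Let $F$ be continuous and supported in an interval of length less than an integer $L$. Take $W_0,\dots,W_n$ with distribution $F$ and $V_0,\dots,V_n$ uniform on $(0,1)$, all independent. The variables

$$X_i=W_i+L\lceil MV_i\rceil,\qquad i=0,\dots,n,$$

form a sample from a continuous c.d.f. $F_M$, and $|F_M(X_0)-V_0|\le1/M$.

Let $N_i$ be the number of $V$'s below $V_i$. Almost surely, for all large $M$, the $X_i$ are ordered like the points $W_i+LN_i$ and differ from them by integers. By invariance, $\hat F(X_0;X_1,\dots,X_n)$ then equals

$$\xi=\hat F(W_0+LN_0;\ W_1+LN_1,\dots,W_n+LN_n).$$

Given the $W$'s and the $N$'s, the variable $V_0$ is distributed as $B_{N_0}$. Fatou's lemma therefore gives

$$E\rho_{N_0}(\xi)=E\,\ell(V_0,\xi)\le\liminf_{M\to\infty}R(F_M,\hat F)\le R_0=E\rho_{N_0}(c_{N_0}).$$

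The minimizers are unique, so $\xi=c_{N_0}$ almost surely.

The ranking $(N_i)$ is independent of $(W_i)$ and takes each possible value with positive probability. For almost every $(W_i)$ the equality $\xi=c_{N_0}$ thus holds for every ranking, including that of the $W_i$ themselves. For that ranking, invariance gives $\xi=\hat F(W_0;W_1,\dots,W_n)$. So $\hat F=\hat F_0$ almost surely under $F$. Conditioning on bounded intervals extends this to all continuous $F$, which proves Theorem 3(a).

A single transformation either has a fixed point or is conjugate to $x\mapsto x\pm1$. The first two special cases of Section 5 therefore give Theorem 3(b).

For (c) we use the theorem of Mycielski [10] that an equivalence relation on the line which is meagre as a subset of the plane admits a Cantor set of pairwise inequivalent points. The orbit relation of a countable group $\Gamma$ is a countable union of graphs, and so is meagre. Let $C$ be such a Cantor set, and let $F$ be a continuous c.d.f. carried by $C$.

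Define $\varphi(\gamma x)=F(x)$ for $x\in C$ and $\gamma\in\Gamma$, and $\varphi=0$ elsewhere. This is a well-defined invariant Borel function. Let $u_1\le\dots\le u_n$ be the ordered values $\varphi(X_i)$, and put $u_0=0$ and $u_{n+1}=1$. When exactly $j$ observations are at most $t$, estimate $F(t)$ by $(u_j+u_{j+1})/2$. This estimator is invariant under $\Gamma$.

Under $F$, the loss on the $j$th step at height $c$ is $\int_{u_j}^{u_{j+1}}|u-c|^r\,du$. It is minimized only at the midpoint, which almost surely differs from $c_j$. So the new estimator has smaller risk than $\hat F_0$ at $F$, and Theorem 3 is proved.
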